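# THE THRESHOLD FOR UNIFORM OFF-GRID RECOVERY OF VERY SPARSE POSITIVE SPECTRA FROM COMPLEX GAUSSIAN MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many Gaussian measurements allow atomic norm minimization to recover, with one sensing matrix, every length-$N$ signal made of $s$ spectral lines with positive amplitudes. No grid and no separation are assumed, and the regime is $s\to\infty$, $s=N^{o(1)}$. For complex Gaussian matrices, a sharp threshold $M=\gamma s\log N$ is established. Above it, all such signals are robustly recovered with high probability. Below it, some signal is missed even without noise. The constant $\gamma$ is given by a variational formula and satisfies $2.774<\gamma\le 2/\log 2<2.886$. It is therefore strictly larger than the Donoho–Tanner constant $e$, which suffices on the Fourier grid, but by less than $6.2\%$. For real Gaussian matrices, the same lower bound holds and any constant above $4/\log 3$ suffices.

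*Index Terms*— Atomic norm, off-grid recovery, positive line spectra, strong threshold, frequency clusters.

## 1. INTRODUCTION

The atomic norm [1] extends $\ell_1$ minimization to dictionaries indexed by a continuous parameter. Shen, Romberg and Gu [2] applied it to Gaussian measurements of a line spectrum. Their amplitudes are positive, and their analysis invokes a single isometry constant for all frequency vectors in $[0,2\pi]^s$, however close the frequencies are. They arrive at a requirement of order $s^2\log s$ and contrast it with the on-grid rate. This raises a question: what does leaving the grid really cost, if one matrix must serve all positive spectra?

On the grid, Donoho and Tanner [3] proved that about $2es\log(N/n)$ real Gaussian measurements recover all nonnegative $s$-sparse vectors, where $n$ is the number of measurements and $\log N\ll n\ll N$. For $s=N^{o(1)}$, this amounts to $es\log N$ complex measurements.

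Off the grid, $O(s\log N)$ Gaussian measurements recover a fixed signal with separated frequencies [4]. Without separation, $O(s\log^2N)$ column-scaled Gaussian measurements suffice for Hankel nuclear norm minimization [5] and for a lifted isometry property [6]. These works allow complex amplitudes but do not determine a sharp constant. Positivity is known to remove the need for separation under low-pass and structured sampling [7, 8].

### 1.1. Problem Formulation

Let $a_\omega=(e^{\mathrm j\omega n})_{n=1}^N$, and let $\Sigma_s$ be the set of signals $x^*=\sum_{i=1}^s\mu_ia_{\omega_i}$ with $\mu_i\ge0$ and arbitrary $\omega_i$. The atomic norm $\|x\|_{\mathcal A}$ is the least mass of a nonnegative measure $\nu$ with $x=\int a_\omega\,d\nu$. Given $y=\Phi x^*+w\in\mathbb C^M$, the estimator of [2] solves

$$\min_x\ \tfrac12\|y-\Phi x\|^2+\tau\|x\|_{\mathcal A}.\tag{1}$$

Following [1], the quality of $\Phi$ is measured by

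$$\sigma_s(\Phi)=\inf\left\{\frac{\|\Phi(x^*-x)\|}{\|x^*-x\|}:\ x^*\in\Sigma_s,\ x\ne x^*,\ \|x\|_{\mathcal A}\le\|x^*\|_{\mathcal A}\right\}.\tag{2}$$

If $\sigma_s(\Phi)>0$, every $x^*\in\Sigma_s$ is the unique minimizer of the atomic norm given its noiseless measurements. Throughout,

$$N\to\infty,\qquad s\to\infty,\qquad\log s=o(\log N),\tag{3}$$

and "with high probability" (w.h.p.) means with probability tending to one. Logarithms are natural.

### 1.2. Main Contribution

The first contribution is an asymptotically sharp bound on the energy needed to certify a cluster of $k$ positive lines. The second is the exact threshold for uniform recovery from complex Gaussian measurements in regime (3). To our knowledge, it is the first such threshold for the continuous Fourier dictionary, and it shows that the on-grid constant fails off the grid. For the real matrices used in [2], the required number of measurements is located within a factor of $1.32$.

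## 2. CAPACITY OF A CLUSTER AND DUAL CERTIFICATES

Call $f$ *$k$-admissible* if $f(t)=\int_{\mathbb R}e^{\mathrm j\xi t}\,d(\mu-\nu)(\xi)$, where $\mu,\nu$ are finite nonnegative measures and $\mu$ is supported on at most $k$ points. The *capacity* $\kappa_k$ is the least constant such that

$$f(0)\le\sqrt{\kappa_k}\,\|f\|_{L^2[0,1]}$$

for all $k$-admissible $f$. It measures how much mass a competitor $\nu$ can save for a given change in the signal. Clearly $\kappa_k$ is nondecreasing.

**Lemma 1.** *One has $1\le\kappa_k\le2k-1$ for all $k\ge1$, and $\kappa_k/k\to2$.*

*Proof.* See Section 6.1. □

Thus $\kappa_1=1$, while a line in a large, suitably spaced cluster counts almost twice. The next lemma is the dual description.

**Lemma 2.** *For every set $G\subset\mathbb R$ of $k$ points there is $\zeta\in L^2[0,1]$ with $\|\zeta\|^2\le\kappa_k$ such that $q(\xi)=\operatorname{Re}\int_0^1\overline{\zeta(t)}e^{\mathrm j\xi t}dt$ satisfies $q\le1$ on $\mathbb R$ and $q=1$ on $G$.*

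*Proof.* See Section 6.2. □

## 3. THE THRESHOLD FOR UNIFORM RECOVERY

Large clusters have more capacity per line. Isolated lines, however, offer more choices of position, and hence more chances to meet an unfavorable part of $\Phi$. The threshold balances these two effects. For $\lambda,\lambda',t\ge0$, put

$$J(\lambda,\lambda';t)=\sup_{a>0}\left\{\log\frac{a+\lambda'}{a+\lambda}-\frac ta\right\}.$$

A *cascade* consists of integers $k_1>\dots>k_r\ge1$, numbers $c_1,\dots,c_r>0$, and levels $\lambda_0,\dots,\lambda_r\ge0$ with $\lambda_0=0$ and $\lambda_r\ge1$, such that

$$\sum_{l\le i}J(\lambda_{l-1},\lambda_l;c_l\kappa_{k_l})\le\sum_{l\le i}c_l\qquad(1\le i\le r).\tag{4}$$

Define $\gamma$ by

$$\frac1\gamma=\inf_{\text{cascades}}\ \sum_{i=1}^rc_ik_i.\tag{5}$$

**Theorem 1.** *Assume (3), fix $\epsilon>0$, and let $\Phi_{mn}\sim\mathcal{CN}(0,1/M)$ be i.i.d.*

*(a) If $M\ge(\gamma+\epsilon)s\log N$, then w.h.p. $\sigma_s(\Phi)\ge c(\epsilon)>0$.*

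*(b) If $M\le(\gamma-\epsilon)s\log N$, then w.h.p. there are $x^*\in\Sigma_s$ and $x'$ with $\Phi x'=\Phi x^*$ and $\|x'\|_{\mathcal A}<\|x^*\|_{\mathcal A}$.*

**Theorem 2.** *Assume (3) and let $\Phi_{mn}\sim\mathcal N(0,1/M)$ be i.i.d. and real. Then (b) holds unchanged, and (a) holds with $4/\log3$ in place of $\gamma$.*

**Corollary 1.** *Under the hypotheses of part (a) of either theorem, the following holds w.h.p. For all $x^*\in\Sigma_s$, all $w$ and all $\tau>0$, every solution $\hat x$ of (1) satisfies*

$$\|\hat x-x^*\|\le C(\epsilon)\left(\tau'+\|w\|^2/\tau'\right),\qquad\tau'=\tau\sqrt{s/N}.$$

*Proof.* See Sections 6.4–6.9. □

Three remarks are in order. Firstly, a cascade describes a spectrum with about $c_iM/\log N$ clusters of $k_i$ lines. The level measures how strongly $\Phi$ shrinks the signal relative to its mass, and recovery fails beyond level one. The left side of (4) is a large-deviation cost, and the right side is the entropy of the cluster positions. A constraint is needed for every prefix, as in the generalized random energy model [9].

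Secondly, the choice $\tau'=\|w\|$ gives an error of order $\|w\|$, whatever the separation and the dynamic range.

Thirdly, in case (b) with $w=0$, every solution of (1) has $\|\hat x\|_{\mathcal A}\le\|x'\|_{\mathcal A}$, so the error does not vanish as $\tau\to0$. Since $s$ may grow arbitrarily slowly, the bound of [2, Theorem 1] cannot hold simultaneously for all targets under a condition on $M$ that is independent of $N$.

## 4. NUMERICAL VALUE OF THE THRESHOLD

We do not have a closed form for $\gamma$, but Lemma 1 determines it to within about four percent.

**Proposition 1.** *The constant in (5) satisfies*

$$2.774<\left(\frac{\log^22}{1+\log2}+\frac{1-\log2}4\right)^{-1}\le\gamma\le\frac2{\log2}<2.886.$$

*If (5) is restricted to $r=1$, $k_1=1$, it gives the value $e$.*

*Proof.* See Section 6.3. □

In regime (3), therefore, $(2+\epsilon)s\log_2N$ complex measurements suffice. The excess over the Donoho–Tanner count lies between $2\%$ and $6.2\%$, and it is caused by clusters.

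## 5. CONCLUSION

For $s\to\infty$ with $s=N^{o(1)}$, uniform atomic norm recovery of positive line spectra from complex Gaussian measurements has a sharp threshold, strictly above the on-grid count. Three questions are left open: the exact constant for real matrices, the range where $s$ is a power of $N$, and the exact capacities $\kappa_k$ for $k\ge2$.

## 6. PROOF

We write $\langle u,v\rangle=\operatorname{Re}u^{\mathrm H}v$ and denote the Euclidean unit ball by $\mathbb B$. The Gaussian width is $W(\mathcal S)=\mathbb E\sup_{v\in\mathcal S}\langle g,v\rangle$, where $g$ has independent standard real and imaginary parts. Norms of periodic functions refer to $d\omega/2\pi$. Gaussian concentration and the inequalities of Sudakov, Sudakov–Fernique, Dudley and Chevet are used in their standard forms [10].

### 6.1. The Proof of Lemma 1

The function $f=1$ gives $\vartheta:=1/\kappa_k\le1$. For admissible $f$ with $f(0)=1$, put $E(\ell)=\int_0^\ell|f|^2$. Dilation preserves admissibility, so $E(\ell)\ge\vartheta\ell$. Choose $f$ with $E(1)\le\vartheta+\epsilon^2$. Then $|f(\ell)|^2\le\vartheta+\epsilon$ for some $\ell\in[1-\epsilon,1]$.

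Let $\rho$ be Lebesgue measure on $[0,\ell]$ plus a mass $\alpha\ge0$ at each endpoint. The operator on $L^2(\rho)$ with kernel $f(t-t')$ is a positive operator of rank at most $k$ minus a positive trace-class operator. It has at most $k$ positive eigenvalues, and its trace is $\ell+2\alpha$. Hence

$$\frac{(\ell+2\alpha)^2}k\le\iint|f(t-t')|^2d\rho\,d\rho\le2\alpha^2(1+|f(\ell)|^2)+2(\ell+2\alpha)E(\ell).$$

Let $\epsilon\to0$ and put $y=1/(1+2\alpha)$. Then $1/k\le(1-y)^2(1+\vartheta)/2+2y\vartheta$, which extends to all $y\in[0,1]$ by continuity. Taking $y=(1-\vartheta)/(1+\vartheta)$ gives $1/k\le2\vartheta/(1+\vartheta)$, that is, $\kappa_k\le2k-1$.

For the limit, take $f(t)=k^{-1}\sum_{l=1}^ke^{2\pi\mathrm jlt/(1+\epsilon)}$. Its energy on $[0,(1+\epsilon)/2]$ is $(1+\epsilon)/(2k)$, and $|f|=O_\epsilon(1/k)$ on the rest of $[0,1]$. □

### 6.2. The Proof of Lemma 2

The pairs $(f|_{[0,1]},f(0))$ with $\mu$ supported on $G$ form a convex cone. It is disjoint from the open cone $\{(f,m):m>\sqrt{\kappa_k}\|f\|\}$. Separation gives $\zeta$ with $\|\zeta\|^2\le\kappa_k$ and $f(0)\le\langle\zeta,f\rangle$ on the first cone. Now take $f=-e^{\mathrm j\xi t}$ for arbitrary $\xi$, and $f=e^{\mathrm j\xi t}$ for $\xi\in G$. □

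### 6.3. The Proof of Proposition 1

Taking $a=1$ in (4) with $i=r$ gives $\log2\le\sum c_i(1+\kappa_{k_i})\le2\sum c_ik_i$. This is the upper bound.

For $0\le\lambda<1$, the substitution $u=(a+\lambda)/(a+1)$ shows that $J(\lambda,1;c)\le c$ exactly when

$$c\ge c(\lambda):=\max_{\lambda<u<1}\frac{(u-\lambda)\log(1/u)}{1-\lambda}.$$

In particular $c(0)=1/e$. For $\lambda=(1-\log2)/2$, the concave numerator is stationary at $u=1/2$, so $c(\lambda)=\log^22/(1+\log2)$. Since $J(0,\lambda;\lambda)=0$, the data $(k_1,k_2)=(k,1)$, $(c_1,c_2)=(\lambda/\kappa_k,c(\lambda))$ and $(\lambda_1,\lambda_2)=(\lambda,1)$ form a cascade. Letting $k\to\infty$ gives $1/\gamma\le\lambda/2+c(\lambda)$. □

### 6.4. The Structure of the Error Vectors

Put $L=\log N$ and $R=\lceil sL\rceil$, so that $\log R=o(L)$. Write $e_\omega=a_\omega/\sqrt N$ and $\hat\nu=\int e_\omega d\nu$.

For $x^*\in\Sigma_s$ with spectral measure $\mu$, the norm $\|x^*\|_{\mathcal A}$ is the mass of $\mu$. Indeed, $p=\prod_i\sin^2((\omega-\omega_i)/2)$ has positive mean $p_0$, and any other representing measure $\nu$ satisfies $0\le\int p\,d(\nu-\mu)=p_0\int d(\nu-\mu)$.

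A *pattern* is an $s$-subset $T^0=\{\omega_i^0\}$ of the grid of spacing $2\pi/(NR^4)$ on the circle. Let $\mathcal D(T^0)$ consist of the vectors $h=\hat\mu-\hat\nu\in\mathbb B$ for which $\mu,\nu\ge0$ have equal masses and $\mu$ is supported on a tuple $T=(\omega_i)$ in the cube $|\omega_i-\omega_i^0|\le2\pi s/(NR^4)$. Adding Lebesgue measure to $\nu$ does not change $\hat\nu$. Hence every normalized error vector in (2) lies in some $\mathcal D(T^0)$.

Cut a pattern into *clusters* at all gaps longer than $R^{16}/N$. By listing first points, sizes and internal gaps, one sees that

$$n\text{ clusters with at most }s\text{ points in total can be chosen in at most }N^ne^{o(sL)}\text{ ways.}\tag{6}$$

Let $I=\lceil3\log_2R\rceil$, $d_i=\lfloor2^{-i}N\rfloor$ for $0\le i\le I$, and $d_{I+1}=0$. Divide the coordinates into blocks $B_i=\{n:d_i\le N-n<d_{i-1}\}$, $1\le i\le I+1$. Define

$$\mathcal B(U)=\overline{\operatorname{conv}}\Big\{\sum_i\theta_i1_{B_i}e_\omega:\ \omega\in U,\ \theta_i\in\mathbb C,\ |\theta_i|\le1\Big\},\qquad\mathcal B=\mathcal B(\{|\sin\omega|\ge R/N\}).$$

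If $U$ is an arc of length $1/N$, then $W(\mathcal B(U))\le C\sum_i\sqrt{|B_i|/N}=O(1)$. This follows by bounding the supremum for each block by an endpoint value plus the integral of the derivative. By concentration, a union of $n$ such arcs gives width at most $\sqrt{2\log n}+O(1)$.

**Lemma 3.** *There are vectors $z_G$, each depending only on the cluster $G$, with the following properties uniformly over patterns. First,*

$$\|z_G\|^2\le(1+o(1))\kappa_{|G|},\qquad\sum_{G\ne G'}|z_G^{\mathrm H}z_{G'}|=o(1).$$

*Second, with $z=\sum_Gz_G$, there is a symmetric compact convex set $\mathcal R$, depending on the pattern, such that $W(\mathcal R)=o(\sqrt{sL})$ and*

$$h\in\mathcal R+\langle z,h\rangle_+\mathcal B\qquad\text{for all }h\in\mathcal D(T^0).\tag{7}$$

*Proof.* For real $f$ put $Z(f)=2N\int fe_\omega\,d\omega/2\pi$, so that $\|Z(f)\|^2\le2N\|f\|_2^2$. If $p$ is a real trigonometric polynomial of degree at most $N$ vanishing on $T$, then

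$$\int p\,d\nu=\int(1-p)\,d(\mu-\nu)=\langle Z(1-p),h\rangle.\tag{8}$$

*Step 1: moving zeros.* If $f$ has degree at most $N$ and double zeros on $T^0$, put

$$f_T=f\prod_i\frac{\sin^2((\omega-\omega_i)/2)}{\sin^2((\omega-\omega_i^0)/2)}.$$

This polynomial vanishes on $T$ and has frequencies in the same interval as $f$. At a zero $\omega'$, Bernstein's inequality gives

$$|f(\omega)|/|e^{\mathrm j\omega}-e^{\mathrm j\omega'}|\le C\|f\|_\infty\min(N,|\omega-\omega'|^{-1}).$$

Moving the $2s$ zeros one at a time therefore yields, for $T,T'$ in the cube,

$$\|f_T-f_{T'}\|_\infty+\sqrt N\|f_T-f_{T'}\|_2\le CNs\|T-T'\|_\infty\|f\|_\infty\le C'R^{-2}\|f\|_\infty.\tag{9}$$

*Step 2: filters.* We combine the MUSIC polynomial [11] with the idea of reproducing filters [12]. Let $(d+1)\phi_d(\omega)$ be the squared distance from $(e^{\mathrm j\omega n})_{n=0}^d$ to the span of the corresponding vectors at $T^0$. Then $\phi_d$ has degree at most $d$, vanishes on $T^0$, and satisfies $0\le\phi_d\le1$. Also $\|1-\phi_d\|_2^2\le\|1-\phi_d\|_1\le s/(d+1)$. Set $f_i=\phi_{d_i}$ for $1\le i\le I$.

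For the last block, take $m=\lfloor N/(2s)\rfloor$, $\varrho=m^{-1/m}$ and the polynomial

$$P(\zeta)=\frac{1+\varrho}{2(1+\varrho^m)}\cdot\frac{(1-\zeta)(1-\varrho^m\zeta^m)}{1-\varrho\zeta}.$$

It has modulus at most one on the unit circle, and $P(0)=1-O(sL/N)$. Thus $f_{I+1}=\prod_iP(e^{-\mathrm j(\omega-\omega_i^0)})^2$ has frequencies in $[-N,0]$, and $\|1-f_{I+1}\|_2^2\le2-2P(0)^{2s}=O(s^2L/N)$.

Each $|f_i|$ equals $|b|^2$ for an analytic polynomial $b$ of degree at most $N/2$ that vanishes on $T^0$ and has $|b|\le1$. For $i\le I$ this is the Fejér–Riesz theorem. Fix $\omega$, let $n_0=\lfloor N/2\rfloor+1$, and put $v(\omega')=b(\omega')\sum_{0\le n<n_0}e^{\mathrm jn(\omega'-\omega)}$. Since $v$ vanishes on $T^0$,

$$n_0^2|b(\omega)|^2=|v(\omega)|^2\le\|v\|_2^2(N+1)\phi_N(\omega)\le n_0(N+1)\phi_N(\omega).$$

Hence $|f_{i,T}|\le2\phi_{N,T}$ for all $i$. By (8) and (9), $\int\phi_{N,T}\,d\nu\le C\sqrt s$.

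Extend $h$ by $h_0=0$ and $h_{-n}=\overline{h_n}$. For $n\in B_i$, let $(A_Th)_n=\sum_l(1-f_{i,T})_l\,h_{n+l}$, where the subscript $l$ denotes a Fourier coefficient. All indices $n+l$ lie in $[-N,N]$, so

$$h=A_Th-\int\sum_if_{i,T}(\omega)1_{B_i}e_\omega\,d\nu(\omega).\tag{10}$$

The real-linear maps $A_T$ satisfy

$$\|A_{T^0}\|_F^2\le4\sum_i|B_i|\,\|1-f_i\|_2^2=O(s\log R),\qquad\|A_T-A_{T'}\|_F\le CNs\|T-T'\|_\infty.$$

Dudley's inequality on the cube gives $W(\bigcup_TA_T\mathbb B)=O(\sqrt{s\log R})$.

*Step 3: the certificate.* Let $F$ be the Fejér kernel of degree $\lfloor N/R^2\rfloor$, normalized by $F(0)=1$. Let $U_G$ be the $R^6/N$-neighborhood of $G$, and put $U=\bigcup_GU_G$. Define

$$\chi_G=\prod_{\omega'\in G}(1-F(\omega-\omega')),\qquad\eta=\sum_{\omega'\in T^0}F(\omega-\omega')1_{|\omega-\omega'|>R^6/N}.$$

Since $F(\omega)\le CR^4/(N\omega)^2$, we have $\|\eta\|_\infty\le CsR^{-8}$ and $\sqrt N\|\eta\|_2\le CsR^{-5}$.

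Lift $G$ to an interval of length at most $R^{17}/N$, and let $N'=N(1-2/R)$. After dilation, Lemma 2 gives $q_G\le1$ of bandwidth $N'$, equal to one on $G$, with $|q_G|\le\sqrt{2s}$ and $\int_{\mathbb R}q_G^2\,d\omega/2\pi\le\kappa_{|G|}/(2N')$.

Let $p_G$ be the $2\pi$-periodization of $(1-q_G)\prod_{\omega'\in G}\operatorname{sinc}^2((\omega-\omega')/2)$, where $\operatorname{sinc}x=\sin x/x$. By Poisson summation it has degree at most $N'+s$, and it vanishes on $G$. The identity $\sum_l\operatorname{sinc}^2(x+\pi l)=1$ shows that $0\le p_G\le1+\sqrt{2s}$, and that $p_G=1-q_G+O(1/N)$ on $U_G$. Put

$$p=\prod_G\chi_G+\sum_G(1-\chi_G)p_G\prod_{G'\ne G}\chi_{G'}.$$

Then $0\le p\le1+\sqrt{2s}$, the degree of $p$ is at most $N$, and $p$ vanishes on $T^0$. Since $1-\chi_G\le\sum_{\omega'\in G}F(\omega-\omega')$,

$$1-p=\sum_GQ_G+O(\sqrt s\,\eta+1/N),\qquad Q_G=1_{U_G}(1-\chi_G)q_G.\tag{11}$$

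Set $z_G=Z(Q_G)$, so that $\|z_G\|^2\le\kappa_{|G|}N/N'$. Each $z_G$ is a mixture of the $e_\omega$ with $\omega\in U_G$, and the total absolute weight over all clusters is $O(R^{15/2})$. Atoms from different $U_G$ have complex inner product $O(R^{-16})$. This proves the first assertion.

By (8), (9) and (11), $\nu(U^c)\le\langle z,h\rangle_++o(1)$. Let $U'=U\cup\{|\sin\omega|<R/N\}$. Since $|f_{i,T}|\le1+O(R^{-2})$, the part of the integral in (10) outside $U'$ lies in $(\langle z,h\rangle_++1)\mathcal B$. By Step 2, the part over $U'$ lies in $C\sqrt s\,\mathcal B(U')$. Therefore (7) holds with

$$\mathcal R=\overline{\operatorname{conv}}\bigcup_TA_T\mathbb B+C\sqrt s\,\mathcal B(U')+\mathcal B,$$

whose width is $O(\sqrt{s\log R}+\sqrt L)$. □

### 6.5. Reduction to Finitely Many Vectors

For part (a), it suffices to treat the smallest allowed $M$. For larger $M$, split the rows into groups of that size; by Markov's inequality, w.h.p. at least half of the groups satisfy the conclusion. So assume $2.7sL\le M=O(sL)$. In Sections 6.5–6.8, $\Phi$ is rescaled to have entries of unit variance.

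For each pattern, fix a vector $z$ within $O(1)$ of $\sum_Gz_G$. Then (7) still holds after adding $O(1)\mathcal B$ to $\mathcal R$. Fix also a complex subspace $V\ni z$ of bounded dimension, closed under conjugation if $\Phi$ is real. Below, $S$ denotes a real $2\times2$ matrix acting on each coordinate of $\mathbb C^M=(\mathbb R^2)^M$, and $\|S\|_F$ is its $2\times2$ Frobenius norm.

**Lemma 4.** *For each $\beta>0$ there is $\delta>0$ with the following property. To each pattern one can assign $O(1)$ deterministic vectors $u\in V$ with $\langle z,u\rangle>0$, and symmetric convex bodies $K_u=\Phi\mathcal S_u+C\delta\sqrt M\,\mathbb B$ with deterministic $\mathcal S_u\subset V^\perp$. W.h.p., if $\sigma_s(\Phi)<\delta\sqrt M$, then for some pattern and some $u$ the event*

$$E_u:\qquad\Phi u\in K_u,\qquad W(SK_u)\le\rho_u\sqrt M\|S\|_F\ \text{ for all }S$$

*occurs, where $\rho_u=(1+\beta)\sqrt L\langle z,u\rangle$. The body $K_u$ is independent of $\Phi|_V$.*

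*Proof.* Let $\mathcal S$ be symmetric, compact and convex with $W(\mathcal S)\le\eta\sqrt M$. Apply Chevet's inequality and concentration to $2\mathcal S\cap\eta\mathbb B$ and rescale. With probability at least $1-e^{-M}$,

$$\|\Phi v\|\le C\sqrt M\max(\eta,\|v\|)\qquad(v\in2\mathcal S).$$

This has two consequences.

(i) The Sudakov–Fernique inequality on a maximal $\eta$-separated subset gives $W(\Phi\mathcal S)\le C\eta M$.

(ii) By Sudakov's inequality, the unit vectors of $\mathcal S$ have an $\eta$-net of size $e^{CM}$. Each net point satisfies $\mathbb P(\|\Phi v\|\le C'\eta\sqrt M)\le(C''\eta)^M$. So if $\eta$ is a small absolute constant $\eta_0$, all unit vectors of $\mathcal S$ satisfy $\|\Phi v\|\ge\eta_0\sqrt M$ with probability at least $1-2e^{-M}$.

There are at most $e^{M/2}$ patterns, so these facts can be used for all patterns at once. In particular, $\|\Phi|_V\|\le C\sqrt M$ for all of them. Applying (ii) to $\mathcal R+\eta_0\sqrt s\,\mathcal B$ disposes of the unit vectors $h\in\mathcal D(T^0)$ with $\langle z,h\rangle\le\eta_0\sqrt s$.

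For the remaining $h$, let $u$ range over a $\delta$-net of $\{u\in V\cap\mathbb B:\langle z,u\rangle\ge\eta_0\sqrt s\}$. Put $m_u=\langle z,u\rangle+\delta\|z\|$ and $\mathcal S_u=P_{V^\perp}(\mathcal R+m_u\mathcal B)$. If $\|\Phi h\|\le\delta\sqrt M$ and $\|P_Vh-u\|\le\delta$, then (7) gives $\Phi u\in K_u$.

It remains to bound the widths. A generator $b$ of $\mathcal B$ has $|b^{\mathrm T}b|\le(I+1)/R=o(1)$. For a fixed unit vector $y$, the variance of $\langle y,\Phi b\rangle$ is thus at most $1/2+o(1)$, in both the real and the complex model. Concentration on each of $O(N)$ arcs gives

$$\mathbb E\Big(\sup_{b\in\mathcal B}\langle y,\Phi b\rangle-(1+\beta/4)\sqrt L\Big)_+=o(1).$$

Integrate over $y=S^{\mathrm T}g$, using homogeneity, and apply Markov's inequality. As $S\mapsto W(S\Phi\mathcal B)$ is a seminorm, a finite net of matrices shows that w.h.p.

$$W(S\Phi\mathcal B)\le(1+\beta/2)\sqrt{LM}\,\|S\|_F\quad\text{for all }S.$$

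This event does not depend on the pattern. Finally, $\mathcal S_u\subset m_u\mathcal B+P_{V^\perp}\mathcal R+m_u(V\cap\mathbb B)$, and the last two sets have width $o(\sqrt M)$. By (i),

$$W(SK_u)\le\big[(1+\beta/2)m_u\sqrt{LM}+(C\delta+o(1))M\big]\|S\|_F.$$

Since $\langle z,u\rangle\ge\eta_0\sqrt s$, a small enough $\delta$ gives the claim. □

### 6.6. The Proof of Theorem 1(a)

By Lemma 1, we can fix $r$ and then $\beta>0$ such that

$$\frac{2r}{\kappa_r(\gamma+\epsilon)}+4\beta r^2<\frac1\gamma.\tag{12}$$

Put $k_i=r+1-i$. Class 1 consists of the clusters with at least $r$ points, and class $i\ge2$ of those with exactly $k_i$ points. Let class $i$ have $n_i$ clusters and $s_i$ points, and put $y_i=\sum_{l\le i}n_lL/M$.

Sum the $z_G$ within each class, replace sums of norm at most one by zero, and orthogonalize over $\mathbb C$ in order. Call the results $z_1,\dots,z_r$. Each $z_i$ depends only on the first $i$ classes, and $z=\sum_iz_i$ is within $O(1)$ of $\sum_Gz_G$. Let $V_i=\operatorname{span}(z_1,\dots,z_i)$ and $V=V_r$. Define

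$$t_i=\frac LM\|z_i\|^2,\qquad\lambda_i=L\max_{0\ne u\in V_i}\frac{|z^{\mathrm H}u|^2}{\|\Phi u\|^2},\qquad J_i=J(\lambda_{i-1},\lambda_i;t_i),$$

with $\lambda_i=0$ if $V_i=\{0\}$. Indices with $z_i=0$ have $J_i=0$ and are skipped in the next paragraph.

The vectors $X_l=\Phi z_l/\|z_l\|$ are independent standard complex Gaussians. Moreover, $\lambda_i/L$ is the least squared norm of a solution $v$ of $X_l^{\mathrm H}v=\|z_l\|$, $l\le i$. Adding one equation gives

$$\lambda_i=\lambda_{i-1}+\big|\sqrt{t_i}+\sqrt{\lambda_{i-1}}\,g_i\big|^2/\Gamma_i.$$

Here $g_i\sim\mathcal{CN}(0,1/M)$, $M\Gamma_i$ is a gamma variable of shape $M-O(1)$, and all these variables are independent. By Cauchy–Schwarz, the numerator is at most $(a+\lambda_{i-1})(t_i/a+|g_i|^2)$ for every $a>0$. With $\log x\le x-1$, this yields

$$J_i\le|g_i|^2+\Gamma_i-1-\log\Gamma_i.$$

The explicit densities now give $\mathbb E\exp(\theta M\sum_iJ_i)=e^{o(M)}$ for every fixed $0<\theta<1$. Take $\theta$ close to one. By (6), w.h.p. all patterns satisfy

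$$\sum_{l\le i}J_l\le y_i+4\beta\qquad(1\le i\le r).\tag{13}$$

Urysohn's inequality states that $\operatorname{vol}K\le(W(K)/\mathbb E\|g\|)^n\operatorname{vol}\mathbb B$ for a convex body in $\mathbb R^n$. So if $W(K_u)\le\rho_u\sqrt{2M}$, then $K_u$ covers at most a fraction $C(\rho_u/\ell)^{2M}$ of the sphere of radius $\ell$. The law of $K_u$ is unitarily invariant, and hence

$$\mathbb P\big(E_u\,\big|\,\Phi|_V\big)\le C(1+\beta)^{2M}e^{-MJ'},\qquad J'=\log_+(1/\lambda_r).$$

Consequently,

$$\mathbb P\Big(E_u,\ \sum_iJ_i+J'>y_r+4\beta\Big)\le e^{2\beta M-\theta M(y_r+4\beta)+o(M)}\le e^{-M(y_r+\beta)}.$$

By (6), w.h.p. this happens for no pattern and no $u$.

Suppose now that some $E_u$ occurs. Replace $\lambda_r$ by $\max(\lambda_r,1)$. This increases $J_r$ by at most $J'$, so (13) remains true. Put

$$c_1=\frac{2s_1L}{\kappa_rM}+4\beta,\qquad c_i=\frac{n_iL}M+4\beta\quad(i\ge2).$$

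Lemmas 1 and 3 give $c_i\ge n_iL/M+4\beta$ and $t_i\le c_i\kappa_{k_i}$ for all $i$. As $J$ is nonincreasing in $t$, these data form a cascade. Its value $\sum c_ik_i$ is at most the left side of (12), which contradicts (5). Thus w.h.p. no $E_u$ occurs, and Lemma 4 completes the proof. □

### 6.7. The Proof of Theorem 2(a)

Take $z=\sum_Gz_G$ and $V=\operatorname{span}(z,\bar z)$. For a pattern with $n$ clusters, Lemmas 1 and 3 give $\|z\|^2\le(1+o(1))(2s-n)$. The vector $\Phi u\in\mathbb R^{2M}$ has covariance $\Sigma=\Sigma_0\otimes I_M$, where $\operatorname{tr}\Sigma_0=\|u\|^2$. We claim that for $\theta>0$,

$$\mathbb P(E_u)\le e^{\theta\rho_u^2/2}\det(I+\theta\Sigma)^{-1/2}.\tag{14}$$

Condition on a body $K=K_u$ satisfying the width bounds. By continuity, we may assume that $\Sigma$ is invertible. The functional Santaló inequality [13] states that $\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^{2M}$ for even convex $\varphi$ on $\mathbb R^{2M}$ with $0<\int e^{-\varphi}<\infty$, where $\varphi^*$ is the Legendre transform.

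Let $\varphi(x)=x^{\mathrm T}\Sigma^{-1}x/2$ on $K$ and $+\infty$ elsewhere, and put $Q=\Sigma(I+\theta\Sigma)^{-1}$. Splitting $y=(I-\theta Q)y+\theta Qy$ gives

$$\varphi^*(y)\le\tfrac12y^{\mathrm T}Qy+\theta\sup_{x\in K}\langle x,Qy\rangle-\tfrac\theta2\|Qy\|^2.$$

For $y\sim\mathcal N(0,Q^{-1})$, the last two terms together have mean at most $\theta\rho_u\sqrt{\operatorname{tr}Q}-\frac\theta2\operatorname{tr}Q\le\theta\rho_u^2/2$. Jensen's inequality gives $\int e^{-\varphi^*}\ge(2\pi)^M(\det Q)^{-1/2}e^{-\theta\rho_u^2/2}$, and (14) follows.

With $\theta=2/\|u\|^2$, the determinant in (14) is at least $3^M$. By (6), the sum of $\mathbb P(E_u)$ over all patterns and all $u$ is at most

$$\exp\big(2(1+\beta)^2sL-\tfrac12M\log3+o(M)\big).$$

This tends to zero for small $\beta$, and Lemma 4 applies. □

### 6.8. The Proof of Theorems 1(b) and 2(b)

Deleting rows preserves failure, so let $M=\lfloor(\gamma-\epsilon)sL\rfloor$. Fix a cascade and $\beta>0$ with $(1+3\beta)\sum c_ik_i<1/(\gamma-\epsilon)$. Put $t_i=c_i\kappa_{k_i}$ and $n_i=\lceil(1+3\beta)c_iM/L\rceil$. Then $\sum n_ik_i\le s$ eventually.

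*Step 1: stages.* For a starting level $\lambda$ and $a>0$, put $b=(a+\lambda)/a^2$ and

$$\Lambda(t)=\frac{a+\lambda}{1-bt}-a,\qquad H(t)=-\log(1-bt)-\frac ta=\log\frac{a+\Lambda(t)}{a+\lambda}-\frac ta.$$

Set $H(t)=\infty$ if $bt\ge1$. The function $H$ is convex and increasing, and it tends to zero as $a\to\infty$.

Start at $\lambda=0$ and choose the least $a$ such that $H(t_1+\dots+t_i)\le c_1+\dots+c_i$ for all $i$. Equality holds for some $i$. The indices $1,\dots,i$ form the first *stage*, which ends at level $\bar\lambda_i=\Lambda(t_1+\dots+t_i)$. Repeat from this level with the remaining indices. The previous $a$ remains feasible, because $1/(a+\Lambda(t))=1/(a+\lambda)-t/a^2$ and $H$ is additive along this flow. Hence $a$ does not increase from stage to stage.

Let $D_i\ge0$ be the slack in (4). At stage ends, consider

$$\log\frac{a+\lambda_i}{a+\bar\lambda_i}+D_i.$$

It starts at zero. By the definition of $J$, it does not increase across a stage. When it is nonpositive, $\lambda_i\le\bar\lambda_i$, so lowering $a$ does not increase it either. Therefore $\bar\lambda_r\ge\lambda_r\ge1$.

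Within one stage we also have

$$H\Big(\sum_i\theta_it_i\Big)\le\sum_i\theta_ic_i\qquad(0\le\theta_i\le1).\tag{15}$$

Indeed, $t_i/c_i$ is nonincreasing, so for a given right side the left side is largest when the $\theta_i$ are filled in order. That case follows from convexity and the prefix inequalities.

*Step 2: candidates.* Choose a $k_i$-admissible $f_i$ with $\|f_i\|_{L^2[0,1]}=1$ and $f_i(0)>\sqrt{\kappa_{k_i}(1+2\beta)/(1+3\beta)}$. By truncation, we may assume that its measures have compact support, so $f_i$ is smooth. For $\omega\in2\pi\mathbb Z/N$, the *candidate*

$$N^{-1/2}\big(f_i(n/N)e^{\mathrm j\omega n}\big)_{n=1}^N$$

has the form $\hat\mu-\hat\nu$, where $\mu$ has at most $k_i$ atoms and the net mass is $f_i(0)$. By summation by parts, it is within $O(1/R)$ of a unit vector supported on the $2R^2+1$ nearest discrete Fourier frequencies.

In both models, the vectors $\Phi e_{2\pi l/N}$, $0<l<N/2$, are independent $\mathcal{CN}(0,I_M)$. Create $n_i$ *slots* of type $i$. Give each slot $n_*=\lfloor N/R^4\rfloor$ candidates, all using disjoint frequencies in this range. The images $X$ of the approximating unit vectors are then i.i.d. standard. Since $M/L\to\infty$, w.h.p. each of them is within $O(\sqrt M/R)$ of the image of its candidate.

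For a slot $l$ of type $i$, put $\alpha_l=\sqrt{t_i/n_i}$. Its candidates have net mass at least $\alpha_l\sqrt{(1+2\beta)M/L}$.

*Step 3: one stage.* Suppose the earlier stages have produced $Y=\sum w_lX_l$, with deterministic $w_l\ge0$, such that $m=\sum w_l\alpha_l$ satisfies $Mm^2/\|Y\|^2=\lambda+o(1)$. Rescale so that $m=\lambda/(ab)$ and $\|Y\|^2/M=\lambda/(ab)^2+o(1)$. In the first stage, $Y=0$ and $m=0$. Condition on the earlier stages. We use a truncated second moment argument, as in the analysis of sparse regression codes [14].

Let $\alpha=(\alpha_l)$ run over the current slots, and put $t=\|\alpha\|^2$, $u=1-bt$ and $\lambda'=\Lambda(t)$. Let $\mathbb Q$ be the complex Gaussian law of $(X_l)$ with means $-b\alpha_lY$ and covariance $(I-b\alpha\alpha^{\mathrm T})\otimes I_M$. Under $\mathbb Q$, the vector $Y'=Y+\sum\alpha_lX_l$ has law $\mathcal{CN}(uY,utI_M)$. Using $u\lambda'=\lambda+abt$, we get

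$$m+t=\frac{u\lambda'}{ab},\qquad\frac{\|Y'\|^2}M=\frac{u^2\lambda'}{(ab)^2}+o(1)\tag{16}$$

with $\mathbb Q$-probability $1-o(1)$. Thus (16) raises the level to $\lambda'$.

For a nonempty set $\Omega$ of current slots, put $t_\Omega=\sum_\Omega\alpha_l^2\asymp|\Omega|L/M$. Let $q_\Omega$ be the density of the $\Omega$-marginal of $\mathbb Q$ relative to the standard law. Under $\mathbb Q$, for some $\xi\sim\mathcal{CN}(0,I_M)$,

$$\log q_\Omega=M[H(t_\Omega)+o(t_\Omega)]-bt_\Omega(\|\xi\|^2-M)-2b\sqrt{t_\Omega(1-bt_\Omega)}\,\langle Y,\xi\rangle.$$

By (15), $MH(t_\Omega)\le|\Omega|L/(1+3\beta)$. Gaussian and chi-square tail bounds therefore give

$$\mathbb Q\big(q_\Omega>N^{|\Omega|/(1+\beta)}\big)\le2N^{-c|\Omega|}$$

for a constant $c>0$. These bounds sum to $o(1)$, since $s=N^{o(1)}$.

Let $\mathcal G$ be the event that (16) holds and $q_\Omega\le N^{|\Omega|/(1+\beta)}$ for all $\Omega$, and let $q$ be the full density. Average $q1_{\mathcal G}$ over all choices of one candidate per slot. The average has mean $\mathbb Q(\mathcal G)=1-o(1)$. For two choices that agree exactly on $\Omega$, the expected product is at most $\mathbb E[q1_{\mathcal G}q_\Omega]\le N^{|\Omega|/(1+\beta)}$. Such pairs form a fraction at most $n_*^{-|\Omega|}$ of all pairs. The variance is hence at most

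$$\big(1+N^{1/(1+\beta)}/n_*\big)^s-1=o(1).$$

So w.h.p. some choice satisfies (16).

*Step 4: the competitor.* After the last stage, let $h=\hat\mu-\hat\nu$ be the combination of the chosen candidates with weights $w_l$. The measure $\mu$ has at most $s$ atoms. The weights are $O(s^{-1/2})$, so $\|\Phi h-Y\|=o(\sqrt M)$. Since $\bar\lambda_r\ge1$, the net mass $m_*>0$ of $\mu-\nu$ satisfies

$$\|\Phi h\|\le(1+o(1))\,m_*\sqrt{L/(1+2\beta)}.$$

W.h.p., the convex hull of the vectors $\Phi e_{2\pi l/N}$, $0<l<N/2$, contains the ball of radius $\rho=\sqrt{L/(1+\beta)}$. Indeed, in a fixed unit direction, all their projections are below $\rho+1$ with probability at most $\exp(-N^c)$. A $1/N$-net of directions has at most $(3N)^{2M}=\exp(N^{o(1)})$ elements, and w.h.p. all the vectors have norm at most $N$.

Hence $\Phi h=m'\Phi\hat\nu'$ for a probability measure $\nu'$ and some $0<m'<m_*$. Take $x^*=\hat\mu$ and $x'=\hat\nu+m'\hat\nu'$. They have the same measurements, and $\|x'\|_{\mathcal A}<\|x^*\|_{\mathcal A}$. □

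### 6.9. The Proof of Corollary 1

Return to the original scaling of $\Phi$. For small fixed $\beta>0$ and $s'=\lceil\beta s\rceil$, part (a) gives $\sigma_{s+s'}(\Phi)\ge c$ w.h.p. Let $v$ be the average of $s'$ fixed, distinct atoms $a_{2\pi l/N}$. Then $\|v\|=\sqrt{N/s'}$, and w.h.p. $\|\Phi v\|\le2\|v\|$.

Put $h=x^*-\hat x$ and $d=\|\hat x\|_{\mathcal A}-\|x^*\|_{\mathcal A}$. Optimality gives $\|\Phi h+w\|^2+2\tau d\le\|w\|^2$.

If $d\le0$, the Hermitian Toeplitz matrix with first row $(|d|,h_1,\dots,h_N)$ has at most $s$ positive eigenvalues. Comparing its trace with its Frobenius norm gives $(N+1)d^2\le s(d^2+2\|h\|^2)$. Hence $c\|h\|\le\|\Phi h\|\le2\|w\|+C\sqrt{\tau'\|h\|}$.

If $d>0$, then $\|\Phi h\|\le2\|w\|$ and $d\le\|w\|^2/(2\tau)$. The signal $x^*+dv\in\Sigma_{s+s'}$ has the same atomic norm as $\hat x$, so $c\|h+dv\|\le2\|w\|+2d\|v\|$.

In both cases the claim follows, using $2\|w\|\le\tau'+\|w\|^2/\tau'$. □
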